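# Linear Time Takes Quadratic Memory: Oblivious Algorithms for Noisy Random Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a system of $m\asymp n$ quadratic equations in $n$ real unknowns, with Gaussian coefficients and a small amount of noise, can be solved to constant accuracy in time proportional to its size $mn$. For a linear system this takes only $O(n\log n)$ bits of working memory. We show that for a quadratic system it takes $\Theta(n^2)$ bits.

The lower bound concerns *oblivious* algorithms. These read single coefficients exactly, in any order and as often as they like, and may compute anything between reads. The addresses may depend on the right-hand side and on random coins, but not on the coefficients. We assume that the noise has a Lipschitz log-likelihood, as does Laplace noise of any fixed size on the amplitudes. With $n^{2-\varepsilon}$ bits of memory, every such algorithm needs $\Omega(n^2\log n/(\log\log n)^2)$ reads to obtain a constant correlation with the solution. In this class the power method is therefore optimal up to a factor $(\log\log n)^2$. Conversely, with $O(n^2)$ bits and a large enough ratio $m/n$, a tabulated spectral method runs in time $O(n^2)$ on a word RAM.

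The proof shows that every successful estimate is correlated with sums over long paths in the coefficient matrix. An algorithm with little time and memory cannot produce such a correlation, even if it is told the solution.

## 1 Introduction

Let $x\in\mathbb R^n$ be unknown, and suppose that we observe

$$y_i\approx|\langle a_i,x\rangle|,\qquad i=1,\dots,m. \tag{1}$$

The vectors $a_i\sim\mathcal N(0,I_n)$ are independent and form the rows of a matrix $A$. Squaring (1) gives a random system of quadratic equations, the standard model of phase retrieval. Throughout, $n\le m\le\alpha n$ for a constant $\alpha$, so the input has order $n^2$ entries. The error of an estimate is $\operatorname{dist}(\hat x,x)=\min_\pm\|\hat x\pm x\|$.

How much computation is lost with the signs in (1)?

### 1.1 The cost of a first guess

Building on Wirtinger flow [2], Chen and Candès [1] showed that $O(n)$ equations suffice for a truncated gradient method. Near the solution, each step costs $O(n^2)$ operations and shrinks the error by a constant factor. Iterative solvers for well-conditioned linear systems behave in the same way.

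The two problems differ at the start. A linear solver can start from zero, and it reaches constant accuracy after a constant number of passes over $A$. A quadratic solver needs a first guess, usually the leading eigenvector of a matrix $\sum_i f(y_i)a_ia_i^\top$. A random vector has correlation about $n^{-1/2}$ with $x$, so the power method takes order $\log n$ passes. The same logarithm appears in the analyses of randomly initialized gradient descent [3] and approximate message passing [4].

This paper determines when the logarithm can be removed.

### 1.2 This paper: counting reads and bits

A lower bound on matrix-vector products or passes does not bound running time. An algorithm may sample entries, alternate between rows and columns, or work on overlapping submatrices. We therefore count reads of individual entries.

**Definition.** An *oblivious program with $T$ reads and $S$ bits* has free access at all times to $y$ and to an independent random seed.

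1. As a function of $y$ and the seed, it chooses addresses $e_1,\dots,e_T\in[m]\times[n]$. Repetitions are allowed.
2. It keeps a state in $\{0,1\}^S$. At step $t$, the new state is an arbitrary measurable function of $t$, the old state, the real number $A_{e_t}$, $y$ and the seed.
3. It outputs a function of the final state, $y$ and the seed.

Only reads are charged, so a lower bound on $T$ is a lower bound on time. The definition includes every finite-precision straight-line program with $S$ bits of registers. It also includes gradient, coordinate, Kaczmarz and sketching methods whose sampling rules depend only on $y$ and on random coins. Data-dependent truncation, as in [1], is allowed once the entries concerned have been read.

### 1.3 Main results

For the lower bound we take

$$x\sim\mathcal N(0,I_n/n),\qquad z=Ax,\qquad y_i\sim p(\cdot\mid z_i)\ \text{ independently}, \tag{2}$$

with $x$ independent of $A$. We assume that the density $p$ is positive and that, for every $y$,

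$$p(y\mid z)=p(y\mid -z),\qquad z\mapsto\log p(y\mid z)\ \text{ is $\Lambda$-Lipschitz}. \tag{3}$$

The basic example is $y_i=|z_i|+\sigma\eta_i$ with standard Laplace variables $\eta_i$. Here $\Lambda=1/\sigma$, and $\sigma>0$ may be any constant.

**Theorem 1 (Lower bound).** *Assume (2) and (3). There are $c,C>0$, depending only on $\alpha$ and $\Lambda$, with the following property. Let $1\le S\le cn^2$ and put $L=\log(n^2/S)$. If an oblivious program with $S$ bits and*

$$T\le c\,n^2\frac{L}{\log^2L}$$

*reads outputs a unit vector $w$, then*

$$\mathbb E\langle w,x\rangle^2\le C\exp\big(-cL/\log^2L\big).$$

In particular, if $T=O(n^2)$ and $S=o(n^2)$, the output is asymptotically orthogonal to the solution, however large the constant $\alpha$ is. The theorem also constrains every oblivious algorithm that tolerates arbitrary errors of small mean square in (1), since such an algorithm must tolerate Laplace noise.

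The restriction on memory cannot be dropped. The next theorem is stated for a RAM with words of $O(\log n)$ bits, where input numbers are rounded to one word when read.

**Theorem 2 (Linear time).** *For every $\delta\in(0,1)$ there are $\sigma_0,\alpha_0>0$ with the following property. Let $\alpha_0n\le m\le\alpha n$ and fix $x$ with $1/2\le\|x\|\le2$. Let $y$, which may depend on $A$, satisfy $\|y-|Ax|\|\le\sigma_0\sqrt m$. Then Algorithm 1 returns $\hat x$ with*

$$\operatorname{dist}(\hat x,x)\le\delta\|x\|$$

*with probability $1-o(1)$. It has oblivious implementations that use*

*(a) time $O(n^2)$ and $O(n^2)$ bits, or*

*(b) time $O(n^2\log n)$ and $O(n\log n)$ bits.*

**Corollary 3.** *Fix $\delta\in(0,1)$. Consider (2) with Laplace noise of sufficiently small fixed size and a sufficiently large fixed ratio $m/n$. Among oblivious algorithms that achieve $\operatorname{dist}(\hat x,x)\le\delta\|x\|$ with probability at least $1/2$:*

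*(a) time $O(n^2)$ is possible with $O(n^2)$ bits and impossible with $o(n^2)$ bits;*

*(b) with between $Cn\log n$ and $n^{2-\varepsilon}$ bits, the optimal time is $O(n^2\log n)$ and $\Omega_\varepsilon(n^2\log n/(\log\log n)^2)$.*

Indeed, success gives $\langle w,x\rangle^2\ge(1-\delta^2)\|x\|^2$ for $w=\hat x/\|\hat x\|$, so Theorem 1 applies. The hypotheses of Theorem 2 hold with probability $1-o(1)$. For the linear system $y=Ax+\sigma\eta$, by contrast, gradient descent attains the same accuracy in time $O(n^2)$ with $O(n\log n)$ bits.

Several earlier lower bounds are related to Theorem 1. The closest in spirit is that of Simchowitz, El Alaoui and Recht [5], who show that principal component analysis needs logarithmically many matrix-vector products. Celentano, Montanari and Wu [6] determine the error of first-order methods after a constant number of iterations, including for phase retrieval. Memory lower bounds for learning and estimation [7–10] concern algorithms that receive whole samples in a stream. These models do not allow repeated access to single entries in an arbitrary order.

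Such access is allowed in the theory of branching programs, but its standard arguments do not apply directly. Tradeoffs based on long outputs [11] give nothing once the memory can hold the output. Bounds for short outputs [12–14] fix most of the input and exploit the sensitivity of the answer to the remainder. In our problem, the fixed part already determines the answer to high accuracy. We are not aware of an earlier superlinear bound on the number of single-entry reads for this problem.

## 2 Algorithm: tabulated spectral initialization

The algorithm combines three known ideas: bounded spectral weights [1], quantization of the matrix [17], and multiplication by table lookup [15, 16]. Each of its $O(\log n)$ iterations costs only $O(n^2/\log n)$.

---

**Algorithm 1.**

**Parameters:** $f(t)=\min(|t|,1)$, and an odd rounding map $Q$ taking finitely many dyadic values.

1. Form $\hat A=Q(A)$, entry by entry.
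2. Draw $v$ uniformly from $[-1,1]^n$.
3. Repeat $v\leftarrow m^{-1}\hat A^\top\operatorname{diag}(f(y))\hat Av$ for $\lceil C\log n\rceil$ iterations.

**Output** $\hat x=m^{-1/2}\|y\|\,v/\|v\|$.

---

### 2.1 Accuracy

Write $\bar x=x/\|x\|$ and $Y=m^{-1}\sum_if(\langle a_i,x\rangle)a_ia_i^\top$. Then

$$\mathbb EY=\beta_0I+\beta_1\bar x\bar x^\top .$$

Here $0\le\beta_0\le1$ and $\beta_1=\operatorname{Cov}(f(\|x\|\xi),\xi^2)$ for $\xi\sim\mathcal N(0,1)$. This covariance is bounded below by a positive constant when $1/2\le\|x\|\le2$.

Fix a small $\epsilon>0$. We use three standard estimates from [23], each valid with probability $1-o(1)$.

- If $\alpha_0$ is large, then $\|Y-\mathbb EY\|\le\epsilon$. This is concentration of a sub-Gaussian sample covariance.
- For fixed $\rho\in(0,1]$, every submatrix formed by at most $\rho m$ rows has squared norm at most $C(n+\rho m\log(e/\rho))$. At most $\sigma_0^2m/\epsilon^2$ equations have error above $\epsilon$. So, for small $\sigma_0$ and large $\alpha_0$, using the weights $f(y_i)$ changes $Y$ by at most $C\epsilon$.
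- Choose $Q$ with $\mathbb E(\xi-Q(\xi))^2\le\epsilon^2$. The Bai–Yin theorem gives $\|A-\hat A\|\le3\epsilon\sqrt m$.

The matrix in step 3 is thus positive semidefinite and within $C\epsilon$ of $\mathbb EY$. It has a constant relative eigengap, and its leading eigenvector is within $C\epsilon$ of $\pm\bar x$. The starting vector has a component of size at least $1/n$ along that eigenvector with probability $1-O(1/n)$. Hence $O(\log n)$ iterations suffice.

These iterations amplify rounding errors by at most a power of $n$, so words of $O(\log n)$ bits are enough. Finally, $m^{-1/2}\|y\|=\|x\|+O(\sigma_0)+o(1)$. This proves the error bound in Theorem 2.

### 2.2 Cost

Computing each product row by row from $A$ gives implementation (b).

For (a), let $Q$ take $b$ values and split the columns into groups of size $\lfloor\frac12\log_bn\rfloor$. For each row and group, store the corresponding entries of $\hat A$ in one word. This takes one pass, time $O(n^2)$ and $O(n^2)$ bits.

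Given $v$, tabulate for each group its inner products with all of the at most $\sqrt n$ possible patterns. This takes time $O(n^{3/2})$ in total. Each coordinate of $\hat Av$ is then a sum of $O(n/\log n)$ table entries. Products with $\hat A^\top$ are handled by grouping rows. The total time is $O(n^2)$, and Theorem 2 follows. ∎

## 3 The lower bound

The proof has two parts. The first is an identity that holds for every estimator. The second limits what a program can compute, and remains true when the program knows $x$. This is why it does no harm that a large part of the input determines the solution.

From now on, constants may depend on $\alpha$ and $\Lambda$.

### 3.1 Every estimator sees long paths

Let $\varphi$ be the standard normal density. Define

$$s(y,z)=\partial_z\log p(y\mid z),\qquad g(y,z)=\frac{\int_z^\infty s(y,t)\,\varphi(t)\,p(y\mid t)\,dt}{\varphi(z)\,p(y\mid z)},\qquad q=\partial_zg+sg .$$

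**Lemma 1.** *The functions $s,g,q$ are bounded by a constant $B\ge1$, and $s=zg-q$ almost everywhere. Moreover $\mathbb E[s(y,z)\mid z]=0$, and $\mathbb Eg(y,z)=0$ when $z\sim\mathcal N(0,1)$.*

*Proof.* The integrand defining $g$ is odd, so $g$ is even in $z$. For $z\ge0$, (3) gives

$$|g(y,z)|\le\Lambda\int_0^\infty e^{-zu-u^2/2+\Lambda u}\,du\le\frac C{1+z}.$$

Differentiating $g\varphi p$ gives $q=zg-s$, which is therefore bounded. Differentiating $\int p(y\mid z)\,dy=1$ gives $\mathbb E[s\mid z]=0$. Integration by parts in $z$ then gives $\mathbb Eg=\mathbb E[zs]=0$. ∎

We write $s_i,g_i,q_i$ for the values at $(y_i,z_i)$. Let $\gamma\sim\mathcal N(0,I_m)$ be independent of everything else, and put $G=A+(\gamma-A\bar x)\bar x^\top$. The matrix $G$ has independent standard normal entries and is independent of $(x,z,y)$. Also

$$A=G+\big(z/\|x\|-G\bar x\big)\bar x^\top. \tag{4}$$

A *path of length $k$* is a sequence $P=(i_1,j_1,\dots,i_k,j_k)$ of distinct rows $i_h$ and distinct columns $j_h$. Set

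$$G^P=G_{i_1j_1}\prod_{h=2}^kG_{i_hj_{h-1}}G_{i_hj_h},\qquad V_k=n^{-k}\sum_Ps_{i_1}g_{i_2}\cdots g_{i_k}\,G^P\,\mathbf e_{j_k}, \tag{5}$$

where $\mathbf e_j$ is the $j$th coordinate vector of $\mathbb R^n$.

**Proposition 1.** *Let $w$ be any unit vector determined by $A$, $y$ and an independent seed. For $1\le k\le n$,*

$$\Big|\,\mathbb E\langle w,x\rangle^2-\mathbb E\big[\langle w,x\rangle\langle w,V_k\rangle\big]\Big|\le(Ck)^{Ck}n^{-1/2}.$$

Sums over self-avoiding paths are usually used to build estimators [18]. Here their weights depend on the unknown signal, and they serve as a certificate against estimators. Certificates in the hidden variables play a related role in the low-degree bounds of Sohn and Wein [19]. The proof is in Appendix A.

### 3.2 Fast programs with small memory do not

**Proposition 2.** *There is a constant $\kappa>0$ with the following property. Let $R\ge2$ be an integer, let $k=2R+1\le n$, and suppose that $\theta=(S+n)/n^2\le1$. Consider an oblivious program with $S$ bits and at most $\kappa Rmn$ reads. Condition on $x,z,y$ and the seed. Then every function $F$ of the final state with values in the unit ball of $\mathbb R^n$ satisfies*

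$$|\mathbb E\langle F,V_k\rangle|\le2^{-R}+e^{CR\log^2R}\,\theta^{1/8}.$$

The idea is to cut the computation into $R$ windows, each of which reads a small fraction of $A$. Along almost every path we can find successive entries such that the $l$th is not read in window $l$. To follow the path, the program must then use some entry before it knows the vector by which that entry is to be multiplied. Its memory is too small for that.

Isolating one entry of the path from the overlapping reads costs a factor $R^{O(R)}$. Paying this at all $R$ entries would be too expensive. A binary search locates the failure after isolating only $O(\log R)$ of them. Appendix B gives the details.

### 3.3 Proof of Theorem 1

Take $R=\lfloor c_1L/\log^2L\rfloor$ for a small constant $c_1$. By choosing $c$ small, we may assume that $L$ is large and that $T\le\kappa Rmn$. Apply Proposition 2 to $F=\langle w,\bar x\rangle w$, and then Proposition 1. Since $\mathbb E\|x\|\le1$,

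$$\mathbb E\langle w,x\rangle^2\le2^{-R}+e^{CR\log^2R}\big(\theta^{1/8}+n^{-1/2}\big).$$

We have $L\le2\log n$, so $\theta\le2e^{-L/2}$ and $n^{-1/2}\le e^{-L/4}$. Also $R\log^2R\le c_1L$. For small $c_1$, the second term is at most $Ce^{-L/32}$. ∎

## 4 Discussion

Among oblivious algorithms that tolerate noise, random quadratic systems can be solved to constant accuracy as quickly as linear ones, up to constant factors. The price is a working memory comparable to the number of coefficients.

The same tradeoff holds for approximating the leading right singular vector of a matrix with a constant relative gap. To see this, run such a program on $\operatorname{diag}(f(y))^{1/2}A$ and use Section 2.1.

Three limitations remain.

- The bounds in Corollary 3(b) differ by a factor $(\log\log n)^2$.
- Assumption (3) excludes exact equations, as well as Gaussian and Poisson noise. Theorem 1 says nothing about an algorithm that works only in one of those models.
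- Addresses may not depend on the entries read.

Removing the last restriction raises a question about data structures. Suppose a short sketch, computed in one pass, allowed each product with $A$ or $A^\top$ to be evaluated from $n^2/\log n$ adaptively chosen entries. The power method would then need only $O(n^2)$ reads. Data structures of this kind exist over the Boolean semiring, and the known tradeoffs between sketch size and number of probes [24] are too weak to exclude these parameters.

## A Proof of Proposition 1

In this appendix $\Gamma$ denotes a quantity at most $(Ck)^{Ck}$, which may change from line to line.

### A.1 Lengthening the path

Given $A$, $y$ and the seed, the density of $x$ is proportional to $e^{-n\|x\|^2/2}\prod_ip(y_i\mid\langle a_i,x\rangle)$. Let $b$ be a vector determined by these data. Let $\psi$ be locally Lipschitz in $x$, with $\psi$ and its gradient of polynomial growth. Integration by parts gives

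$$\mathbb E\big[\langle b,x\rangle\psi\big]=\frac1n\,\mathbb E\big[\langle b,A^\top s\rangle\psi+\langle b,\nabla_x\psi\rangle\big]. \tag{6}$$

Put $M_i=g_ia_ia_i^\top/n$. In the following sums, $i_1,\dots,i_h$ range over distinct rows. Define

$$U_h=\sum M_{i_h}\cdots M_{i_2}\frac{s_{i_1}a_{i_1}}n,\qquad W_h=\sum M_{i_h}\cdots M_{i_1}.$$

Taking $b=w$ and $\psi=\langle w,x\rangle$ in (6) gives

$$\mathbb E\langle w,x\rangle^2=\mathbb E\big[\langle w,x\rangle\langle w,U_1\rangle\big]+1/n. \tag{7}$$

In $U_h$, substitute $s_{i_1}=z_{i_1}g_{i_1}-q_{i_1}$, and apply (6) with $b=a_{i_1}$ to the factor $z_{i_1}$. Rows outside $\{i_1,\dots,i_h\}$ contribute $U_{h+1}$. For a row $i_t$ inside this set, the score and the derivative together replace $g_{i_t}$ by $q_{i_t}$. The derivative of $\langle w,x\rangle$ contributes a term in $W_h$. Thus

$$\mathbb E\big[\langle w,x\rangle\langle w,U_h-U_{h+1}\rangle\big]=\sum_{t=1}^h\mathbb E\big[\langle w,x\rangle\langle w,D_{h,t}\rangle\big]+\frac1n\mathbb E\big[w^\top W_hw\big], \tag{8}$$

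where

$$D_{h,1}=\sum M_{i_h}\cdots M_{i_2}\frac{q_{i_1}a_{i_1}}n\Big(\frac{\|a_{i_1}\|^2}n-1\Big)$$

and, for $t\ge2$,

$$D_{h,t}=\sum M_{i_h}\cdots M_{i_{t+1}}\frac{q_{i_t}a_{i_t}}n\cdot\frac{a_{i_t}^\top M_{i_{t-1}}\cdots M_{i_1}a_{i_t}}n .$$

### A.2 The error terms

We use color coding [20]. Assign each row independently and uniformly to one of $h$ layers $I_1,\dots,I_h$. A sum over distinct rows is $h^h$ times the average of the same sum restricted to $i_t\in I_t$ for all $t$. It therefore suffices to treat a fixed partition.

Put $M^{(t)}=\sum_{i\in I_t}M_i$. Then $\|M^{(t)}\|\le B\|A_{I_t}\|^2/n$, where $A_I$ consists of the rows in $I$. These upper bounds have bounded moments, and they are independent of one another and of $x$. In particular, the last term of (8) is at most $\Gamma/n$ in absolute value.

We also need that, for every fixed set $I$ of rows,

$$\mathbb E\Big(\sum_{i\in I}g_i\Big)^2\le Cn. \tag{9}$$

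Given $x$, the $g_i$ are independent and bounded. By Lemma 1 their mean is $O(|\|x\|-1|)$, because this bounds the total variation distance between $\mathcal N(0,\|x\|^2)$ and $\mathcal N(0,1)$. Since $\mathbb E(\|x\|-1)^2\le2/n$, (9) follows.

The layered version of $D_{h,t}$ is

$$M^{(h)}\cdots M^{(t+1)}\,\frac1n\sum_{i\in I_t}q_i\zeta_ia_i. \tag{10}$$

For $t=1$, we have $\zeta_i=\|a_i\|^2/n-1$. For $t\ge2$, we have $\zeta_i=a_i^\top Xa_i/n$ with $X=M^{(t-1)}\cdots M^{(1)}$. We claim that $\mathbb E\zeta_i^2\le\Gamma/n$.

This is immediate for $t=1$. For $t\ge2$, the row $a_i$ is independent of $X$, so

$$n^2\,\mathbb E\zeta_i^2\le\mathbb E(\operatorname{tr}X)^2+2\,\mathbb E\|X\|_F^2 .$$

The last term is at most $\Gamma n$. Write $X=X'M^{(1)}$. Then

$$\operatorname{tr}X=\frac{\operatorname{tr}X'}n\sum_{i\in I_1}g_i+\frac1n\sum_{i\in I_1}g_i\big(a_i^\top X'a_i-\operatorname{tr}X'\big).$$

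The first term has $L^2$ norm at most $\Gamma\sqrt n$ by (9) and the independent bounds on $\|M^{(t)}\|$. Each centered quadratic form in the second has $L^2$ norm at most $\Gamma\sqrt n$, so the second term does too. This proves the claim.

The vector following the matrices in (10) has norm at most $B\|A\|\|\zeta\|/n$, and $\mathbb E\|\zeta\|^2\le\Gamma$. By Cauchy–Schwarz, each term on the right of (8) is at most $\Gamma n^{-1/2}$ in absolute value. Summing over $h<k$ and using (7) proves the proposition with $U_k$ in place of $V_k$.

### A.3 Replacing $A$ by $G$

Fix a partition into $k$ layers, and let $G_i$ be the $i$th row of $G$, viewed as a column. Let $\tilde M^{(t)}$ be the off-diagonal part of $n^{-1}\sum_{i\in I_t}g_iG_iG_i^\top$. Set

$$\tilde v_1=\frac1n\sum_{i\in I_1}s_iG_i,\qquad\tilde v_t=\tilde M^{(t)}\tilde v_{t-1}.$$

By (4) and $\mathbb E[s\mid z]=0$,

$$\mathbb E\Big\|\frac1n\sum_{i\in I_1}s_ia_i-\tilde v_1\Big\|^2\le C/n .$$

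The difference $M^{(t)}-\tilde M^{(t)}$ is a sum of two matrices. By (4), the first has rank at most two and norm at most $B(\|A\|^2+\|G\|^2)/n$. The second is diagonal, with entries $n^{-1}\sum_{i\in I_t}g_iG_{ij}^2$ of second moment $O(1/n)$ by (9). Hence

$$\mathbb E\|M^{(t)}-\tilde M^{(t)}\|_F^2\le C.$$

Given $(x,z,y)$, the vector $\tilde v_{t-1}$ is independent of this difference. Its law is invariant under signed permutations of coordinates, so its second-moment matrix is at most $(\Gamma/n)I$. Therefore

$$\mathbb E\|(M^{(t)}-\tilde M^{(t)})\tilde v_{t-1}\|^2\le\Gamma/n .$$

By telescoping and Cauchy–Schwarz, the layered $U_k$ can be replaced by $\tilde v_k$ at a cost of $\Gamma n^{-1/2}$.

Undoing the layering gives the sum in (5), except that only consecutive columns are required to differ. All its monomials are multilinear. At most $k^2(mn)^k/n$ index sequences repeat a column, and each monomial comes from at most $\Gamma$ sequences. By orthogonality, these sequences contribute at most $\Gamma n^{-1/2}$ in $L^2$. Removing them leaves $V_k$. ∎

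## B Proof of Proposition 2

We condition throughout on $x,z,y$ and the seed. The addresses and the weights $s_i,g_i$ are then deterministic. Put $N=mn$ and

$$\kappa=\frac1{48\alpha^3B^6},\qquad\tau=\theta^{1/4},\qquad r=\lceil\theta^{-1/2}\rceil .$$

Here $\Gamma$ denotes a quantity at most $e^{CR\log^2R}$, and $\circ$ is the entrywise product.

Cut the sequence of reads into $R$ consecutive *windows* of at most $\kappa N+1$ reads. Cut each window into $r$ consecutive *segments* of at most $N/r$ reads. Let $\pi_l$ list the states at the ends of all segments in windows $1,\dots,l$. It takes at most $2^{RrS}$ values, and $\pi_0$ is constant. We may assume that $n$ is large, since otherwise the bound holds by increasing $C$.

### B.1 Checkpoints

Let $\mathcal B_l$ consist of the entries that are read in window $l$ or are read more than $R$ times in total. Then $|\mathcal B_l|\le3\kappa N$.

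A path is determined by its *marked entries* $(i_h,j_h)$, $1\le h\le k$. Put $h_0=1$. For $l=1,\dots,R$, let $h_l$ be the least $h>h_{l-1}$ with $(i_h,j_h)\notin\mathcal B_l$. We call this entry *checkpoint $l$*. A path is *complete* if all $R$ checkpoints exist.

If the marked entries are independent and uniform, each step of this scan fails with conditional probability at most $3\kappa$. An incomplete path has at least $R$ failures in $2R$ steps. So there are at most $(12\kappa)^RN^k$ incomplete paths. The vectors $G^P\mathbf e_{j_k}$ are orthonormal in $L^2$. The incomplete part of $V_k$ therefore has second moment at most

$$(\alpha B^2)^{2R+1}(12\kappa)^R\le4^{-R}.$$

This accounts for the term $2^{-R}$.

Group the complete paths by $(h_1,\dots,h_R)$. There are at most $4^R$ groups. Within a group, each marked entry is separately restricted to a fixed set.

Next, give each row and each column an independent uniform label in $[k]$. Keep a path if $i_h$ and $j_h$ have label $h$ for every $h$. Each path is kept with probability $k^{-2k}$. Since $4^Rk^{2k}\le\Gamma$, it suffices to prove, for a fixed group and fixed labels, that

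$$|\mathbb E\langle F,X_{2k-1}\cdots X_1v\rangle|\le\Gamma\theta^{1/8},\qquad v=s/\sqrt n. \tag{11}$$

Each $X_t$ here is a *raw factor*. This means that it equals $n^{-1/2}\Omega_t\circ G$ or its transpose, for a deterministic weight matrix $\Omega_t$. The supports of the $\Omega_t$ lie in disjoint blocks of $[m]\times[n]$. The factor at checkpoint $l\ge1$ is supported outside $\mathcal B_l$. We call $X_1$ the factor at checkpoint $0$.

If the weights of a raw factor $X$ are bounded by $\beta$, a standard net argument gives

$$(\mathbb E\|X\|^p)^{1/p}\le C\beta\sqrt p\qquad(p\ge1). \tag{12}$$

### B.2 Known and fresh parts

Let $X$ be a raw factor at checkpoint $l\ge1$, with weights bounded by $\beta$ and support $\mathcal C$ disjoint from $\mathcal B_l$. Define

$$\mathcal F_{\mathcal C}=\sigma\big((G_e)_{e\notin\mathcal C},\ (1_{\mathcal C}\circ G)\bar x,\ \pi_{l-1}\big).$$

This field determines $G\bar x$. By (4) it determines every entry of $A$ outside $\mathcal C$. Since window $l$ avoids $\mathcal C$,

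$$\pi_l\ \text{ is $\mathcal F_{\mathcal C}$-measurable}. \tag{13}$$

Following [21], we add a weak Gaussian observation $H_{\mathcal C}=\sqrt\tau\,G_{\mathcal C}+\xi_{\mathcal C}$, where $\xi_{\mathcal C}$ is new standard normal noise. To *split* $X$ is to write

$$X=X^{\rm known}+X^{\rm fresh},\qquad X^{\rm known}=\mathbb E[X\mid\mathcal F_{\mathcal C},H_{\mathcal C}].$$

Both parts satisfy (12), by Jensen's inequality. Let $\mathcal G_{\mathcal C}$ be generated by $\mathcal F_{\mathcal C}$ and the noises used to split other factors.

**Lemma 2 (The fresh part is isotropic).** *If a matrix $K$ and a vector $u$ are $\mathcal G_{\mathcal C}$-measurable, then*

$$\mathbb E\big[\|KX^{\rm fresh}u\|^2\mid\mathcal G_{\mathcal C}\big]\le\frac{\beta^2}{\tau n}\|K\|_F^2\|u\|^2 .$$

*Proof.* The $j$th coordinate of $KXu$ is $\langle c_j,G_{\mathcal C}\rangle$. The vectors $c_j$ are $\mathcal G_{\mathcal C}$-measurable and satisfy $\sum_j\|c_j\|^2\le\beta^2\|K\|_F^2\|u\|^2/n$. The estimator $\langle c_j,H_{\mathcal C}\rangle/\sqrt\tau$ has conditional mean square error $\|c_j\|^2/\tau$. The conditional mean does at least as well, and its error is the $j$th coordinate of $KX^{\rm fresh}u$. ∎

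**Lemma 3 (The known part is small).** *We have $X^{\rm known}=X'+X''$. Here $X'=\mathbb E[X\mid H_{\mathcal C}]$ has the law of $\sqrt{\tau/(1+\tau)}\,X$, and*

$$\mathbb E\|X''\|_F^2\le\beta^2(m+2RrS)/n .$$

*Proof.* Given $H_{\mathcal C}$ and the entries outside $\mathcal C$, the vector $G_{\mathcal C}$ is Gaussian with covariance $I/(1+\tau)$ and mean $\sqrt\tau H_{\mathcal C}/(1+\tau)$. This identifies $X'$.

Conditioning further on the $m$ linear functionals $(1_{\mathcal C}\circ G)\bar x$ moves the mean by at most $m$ in expected squared norm. It leaves a Gaussian law with covariance at most $I$.

Conditioning such a law on an event of probability $\rho$ moves its mean by at most $\sqrt{2\log(1/\rho)}$. This follows from Jensen's inequality and the Gaussian moment generating function. Conditioning on $\pi_{l-1}$ therefore adds at most $2RrS$ to the expected squared displacement. The two displacements are orthogonal martingale increments. Multiplying by the weights proves the bound. ∎

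**Lemma 4 (Locality).** *Split factors at distinct checkpoints $l$ and $l'\le l+1$, with supports $\mathcal C$ and $\mathcal C'$. Suppose that no segment reads both an entry of $\mathcal C$ and an entry of $\mathcal C'$. Then the known and fresh parts at $l'$, and the two pieces of the known part in Lemma 3, are $\mathcal G_{\mathcal C}$-measurable.*

*Proof.* Consider the law of $G_{\mathcal C'}$ given $\mathcal F_{\mathcal C'}$ and $H_{\mathcal C'}$. It is obtained from a Gaussian law, determined by $H_{\mathcal C'}$ and $(1_{\mathcal C'}\circ G)\bar x$, by imposing one condition for each segment in windows $1,\dots,l'-1$. The condition is that the segment takes its recorded initial state to its recorded final state.

Segments that do not read $\mathcal C'$ impose no restriction. By (4), the other conditions are determined by $\pi_{l'-1}$, by $G\bar x$, and by the entries of $G$ outside $\mathcal C'$ that those segments read. None of these entries lies in $\mathcal C$.

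All these quantities are $\mathcal G_{\mathcal C}$-measurable, using (13) and $l'-1\le l$. So are $G_{\mathcal C'}$ and $H_{\mathcal C'}$, because the supports are disjoint. ∎

### B.3 The search

We expand the expectation in (11) by binary search. The same device gives low-degree algebraic proofs of the induction principle [22].

A *term with range $(l,l')$*, where $0\le l<l'\le R+1$, is an expectation of the form (11), possibly with modified weights, having the following properties.

1. Some checkpoint factors have been split. Each split factor at a checkpoint at most $l$ is replaced by its fresh part. Each one at a checkpoint at least $l'$ is replaced by its known part. All other factors are raw.
2. Checkpoint $l$ is split unless $l=0$, and checkpoint $l'$ is split unless $l'=R+1$. The checkpoints strictly between them are not split. We call these *active*.
3. No segment reads from the supports of two different split factors. No segment reads from the supports of both a split factor and an active factor.

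The expectation in (11) has range $(0,R+1)$, where $R+1$ stands for the end of the product.

We will check that the product of the weight bounds of all factors stays below $\Gamma$, each bound being taken at least $1$. By (12) and Hölder's inequality, any product of the norms of distinct factors then has $L^2$ norm at most $\Gamma$.

Write the vector in a term as $Y\,Z\,X^{(l)}u$. Here $X^{(l)}$ is the factor at checkpoint $l$, and $u$ is the vector to its right. The matrix $Z$ is the product of the raw factors strictly between checkpoints $l$ and $l'$, and $Y$ is the rest. We claim that

$$\mathbb E\,\frac{\|KX^{(l)}u\|^2}{\|u\|^2}\le\frac{\Gamma}{\tau n}\,\mathbb E\|K\|_F^2 \tag{14}$$

whenever $K$ is a function of the blocks of $G$ that appear in $Z$. If $l'=l+1\le R$, then $K$ may also depend on the two pieces of the known factor at $l'$. We read $0/0$ as $0$.

For $l\ge1$, Lemma 4 and property 3 give the measurability of $K$ and $u$ required in Lemma 2. For $l=0$, the vector $u=v$ is deterministic and $K$ is independent of the Gaussian factor $X_1$, so (14) is immediate. This includes the case $l'=1$: since $\pi_0$ is constant, the known factor at checkpoint $1$ depends only on its own block and noise.

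**Isolating a checkpoint.** Suppose that a term has active checkpoints, and select one of them, $l_0$. We use a random set of segments, as in the branching-program arguments of [14].

Let $\mathcal T(e)$ be the set of segments that read the entry $e$. Entries at checkpoints satisfy $|\mathcal T(e)|\le R$. Include each segment in a set $\mathcal S$ independently with probability $1/R$. Multiply the weight of each entry $e$ at checkpoint $l_0$ by

$$R^{|\mathcal T(e)|}\,\mathbf 1\{\mathcal T(e)\subseteq\mathcal S\}\le R^R .$$

At every other active checkpoint, multiply it by

$$(1-1/R)^{-|\mathcal T(e)|}\,\mathbf 1\{\mathcal T(e)\cap\mathcal S=\emptyset\}\le4 .$$

Let $Z_{\mathcal S}$ be the resulting product, and put $E=Z-\mathbb E_{\mathcal S}Z_{\mathcal S}$.

Each multiplier has mean one. If the entries of a path at the active checkpoints have pairwise disjoint sets $\mathcal T(e)$, their multipliers are independent. Such a path does not contribute to $E$.

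Suppose that $Z$ has $d$ factors, so that its paths have $d+1$ vertices. Marked entries share no vertex. Given one checkpoint entry, at most $RN/r$ entries share a segment with it. So at most $R^3m^{d+1}/r$ paths contribute to $E$. Their monomials are orthonormal, and their coefficients are at most $\Gamma n^{-d/2}$. Hence

$$\mathbb E\|E\|_F^2\le\Gamma n/r .$$

By Cauchy–Schwarz and (14),

$$|\mathbb E\langle F,YEX^{(l)}u\rangle|\le\big(\mathbb E\|Y\|^2\|u\|^2\big)^{1/2}\Big(\frac{\Gamma}{\tau r}\Big)^{1/2}\le\Gamma\theta^{1/8}. \tag{15}$$

Up to this error, the term is an average of reweighted terms. In each of them, the support at $l_0$ is read only by segments in $\mathcal S$, and these segments read no other active support. Splitting the factor at $l_0$ therefore preserves property 3. The known part gives a term with range $(l,l_0)$, and the fresh part gives a term with range $(l_0,l')$.

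**The order of the splits.** First select $l_0=R$. The resulting fresh term is zero. Indeed, $F$ is a function of $\pi_R$, so it is $\mathcal F_{\mathcal C}$-measurable by (13). All other factors are raw and lie in other blocks, and $X^{\rm fresh}$ has conditional mean zero.

After that, always select a median active checkpoint. The search has depth at most $\log_2R+2$. Each step multiplies the product of the weight bounds by at most $(4R)^R$. This verifies the bound $\Gamma$ assumed above.

Apart from averaging over the sets $\mathcal S$, the search tree has $O(R)$ nodes. The errors (15) thus add up to at most $\Gamma\theta^{1/8}$.

**The leaves.** It remains to bound a term with range $(l,l+1)$, where $l<R$. Its vector has the form

$$Y_1\,(X'+X'')\,Z\,X^{(l)}u ,$$

where $X'+X''$ is the known factor at $l+1$, decomposed as in Lemma 3.

The part containing $X'$ contributes at most $\Gamma\sqrt\tau$, by (12) and Hölder's inequality. For the other part, apply Cauchy–Schwarz and (14) with $K=X''Z/\|Z\|$. Since $\|K\|_F\le\|X''\|_F$, the whole term is at most

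$$\Gamma\left(\sqrt\tau+\sqrt{\frac{m+2RrS}{\tau n^2}}\right)\le\Gamma\theta^{1/8}$$

in absolute value. This proves (11), and with it Proposition 2. ∎
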